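\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Riff-Shuffle Distribution with Many Decks Can Have Many Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Cards are drawn with fixed probabilities from $r\geq2$ decks of $m\geq2$ cards until some deck is empty.
We show that the largest number of modes of the waiting time, over all choices of the probabilities,
has exact order $\min(m,\log r)^{1/4}$, uniformly in $m$ and $r$. For the maximum of $r$ independent
normal variables with a common variance, the largest number of modes over all choices of the means
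has order $(\log r)^{1/4}$.
\end{abstract}

\vskip 1cm

Let $m,r\geq2$ be integers, and let $p_1\geq\dots\geq p_r>0$ have sum one. We put $a=m-1$ and
$e_a(y)=\sum_{k=0}^a y^k/k!$. The riff-shuffle distribution with $r$ decks has the probability mass function
\[
  f_n=\frac{(n-1)!}{a!}\sum_{i=1}^r p_i^m\,[t^{n-m}]\prod_{j\neq i}e_a(p_jt),\qquad n=m,\dots,ra+1.
\]
This is the law of the number $T$ of draws needed to empty one of $r$ decks of $m$ cards, if each draw
independently chooses deck $i$ with probability $p_i$. In the language of the birthday problem, $T$ is the
number of people we have to ask until $m$ of them share a birthday. If the draws take place at the jumps of a
unit Poisson process, the waiting time becomes $T^*=\min_i G_i/p_i$, where the $G_i$ are independent standard gamma
variables of shape $m$.

For $r=2$, the law of $T-m$ goes back to Uppuluri and Blot~\cite{UpBl70}. Gerhold~\cite{Ge07} proved that it is always
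unimodal, as their plots had suggested (see~\cite{JoKeKo05}), although it need not be log-concave. For general $r$
there are limit theorems~\cite{CaPi00,KlNe67}, comparison results~\cite{Ho95} and concentration bounds~\cite{ScWa22},
but we know of no earlier estimate for the number of modes. Here we determine its largest possible order of magnitude.

A mode of a sequence is a maximal run of equal terms that exceed both neighbouring terms, where $f_n=0$ outside
the support. A mode of a density is a local maximum. Let $M(m,r)$ and $M^*(m,r)$ be the suprema, over all
$p_1,\dots,p_r$, of the number of modes of $T$ and of $T^*$.

\begin{theorem}\label{thm}
  There are absolute constants $c,C>0$ such that, for all $m,r\geq2$,
  \[
    c\,\min(m,\log r)^{1/4}\leq M^*(m,r)\leq M(m,r)\leq C\,\min(m,\log r)^{1/4}.
  \]
\end{theorem}

Thus unimodality does not extend to many decks. The number of modes is bounded if either the number or the size of
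the decks is bounded, and otherwise it is not. We do not compute the constants, nor the smallest $m$ and $r$
that admit a second mode. The modes in our construction are very shallow.

The exponent has the following explanation. A density with hazard rate $h$ rises or falls according to the sign
of $h'-h^2$. On the appropriate scale, our hazard rate resembles a positive combination of exponentials $e^{wx}$,
with $w$ ranging from about $1$ to about $W=\min(m,\log r)^{1/2}$. It turns out that $h'-h^2$ can change sign about
$\sqrt W$ times. This parallels the theorem of Borwein, Erd\'elyi, and K\'os~\cite{BoErKo99} that a polynomial of degree $W$
with constant term $1$ and coefficients bounded by $1$ has $O(\sqrt W)$ zeros in $[0,1]$, which is sharp. We adapt
their method of counting zeros to our nonlinear expression. Jensen's formula has also been used to bound the
number of modes of Gaussian mixtures~\cite{DyYaPoSh20}, with a matching construction in~\cite{KaKr20}.

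Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless
stated otherwise. We write
\[
  S_n=\PP(T>n),\qquad D_n=f_{n+2}-f_{n+1}=-(S_{n+2}-2S_{n+1}+S_n),
\]
and $Q(y)=e^{-y}e_a(y)$. Then
\begin{equation}\label{eq:R}
  R(t):=\PP(T^*>t)=\prod_{i=1}^rQ(p_it)=e^{-t}\sum_{n\geq0}S_n\frac{t^n}{n!},\qquad
  -R''(t)=e^{-t}\sum_{n\geq0}D_n\frac{t^n}{n!}.
\end{equation}
The variable $T$ has $k$ modes if and only if $(D_n)$ has $2k-1$ sign changes, zeros being ignored, and likewise
for $T^*$ and $R''$. Hence $M^*\leq M$, by Descartes' rule of signs.

We begin with the lower bound. It rests on the fact that, close to the origin, any bounded analytic function
is nearly the Laplace transform of a small function.

\begin{proposition}\label{pr:lag}
  Let $N\geq1$ be an integer, $0<\varepsilon\leq1$, and $\rho=\varepsilon/(2N+2)$. Let $\Phi$ be analytic with
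  $|\Phi|\leq1$ on the unit disc, and real on the real axis. Then there is a continuous real function $\psi$ with
  $|\psi(w)|\leq2\varepsilon e^{-\rho w}$ for $w\geq0$ and
  \[
    \Bigl|\Phi(x)-\int_0^\infty\psi(w)e^{wx}\dd w\Bigr|\leq5\rho^{-1}2^{-N},\qquad |x|\leq\rho/4.
  \]
\end{proposition}
\begin{proof}
  The Taylor coefficients $\Phi_k$ of $\Phi$ are bounded by one. With the Laguerre polynomials $L_j$, define
  \[
    \psi(w)=2\rho e^{-2\rho w}\sum_{j=0}^NL_j(2\rho w)\sum_{k=0}^j\binom jk(-2\rho)^k\Phi_k.
  \]
  By orthonormality and $L_j^{(k)}(0)=(-1)^k\binom jk$, the identity
  $\int_0^\infty\psi P=\sum_k\Phi_kP^{(k)}(0)$ holds for $P(w)=L_j(2\rho w)$, $j\leq N$, and thus for all polynomials of
  degree at most $N$. Therefore the difference to be estimated has a zero of order at least $N+1$ at the origin.
  Since $|L_j(y)|\leq e^{y/2}$ for $y\geq0$ \cite[\S7.21]{Sz75}, we have
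  \[
    e^{\rho w}|\psi(w)|\leq2\rho\sum_{j=0}^N(1+2\rho)^j\leq e^\varepsilon-1\leq2\varepsilon.
  \]
  The difference is thus bounded by $5/\rho$ for $|x|\leq\rho/2$, and Schwarz's lemma completes the proof.
\end{proof}

We now choose the decks block by block, and let later blocks compensate for the rounding errors of earlier ones.
This idea is borrowed from sigma-delta quantization~\cite{Gu03}.

\begin{proposition}\label{pr:lower}
  We have $M^*(m,r)\geq c\,\min(m,\log r)^{1/4}$.
\end{proposition}
\begin{proof}
  There is always one mode. It therefore suffices to produce $cJ$ modes when $J$ is a large integer and
  $\min(m,\log r)\geq CJ^4$. Put $N=3J$, $\rho=\varepsilon/(2N+2)$ and $W=\lceil N/\rho\rceil$, where $\varepsilon$ is a small absolute
  constant chosen below. Then $W=O(J^2)$, and we may assume $m\geq16W^2$.

  Rescaling time, we can replace the $p_i$ by arbitrary positive rates. We use rates $y_i=a-w_i\sqrt m$ with
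  $0\leq w_i\leq W$, and substitute $t=1+x/\sqrt m$. The hazard rate with respect to $x$ is
  \[
    h(x)=-\frac{\mathrm d}{\mathrm dx}\log\prod_iQ(y_it)=g(x)\sum_ik_{w_i}(x),
  \]
  where, with $y=a-w\sqrt m$,
  \[
    g(x)=t^ae^{-a(t-1)},\qquad k_w(x)=\frac{\alpha(w)e^{wx}}{Q(yt)},\qquad \alpha(w)=\frac{y^me^{-y}}{a!\sqrt m}.
  \]
  Let $\|\cdot\|$ be the supremum norm on the complex disc $|x|\leq1$. On this disc, $|\log g(x)|\leq|x|^2$. Stirling's formula gives
  $y^ae^{-y}/a!\leq Cm^{-1/2}e^{-w^2/2}$ for $0\leq y\leq a$, and
  \[
    e^{-C(1+w^2)}\leq\alpha(w)\leq Ce^{-w^2/2},\qquad0\leq w\leq W.
  \]
  Moreover,
  \[
    |1-Q(yt)|=\Bigl|tg(x)\int_0^y\frac{s^ae^{-s}}{a!}e^{(a-s)x/\sqrt m}\dd s\Bigr|\leq C\int_w^\infty e^{s-s^2/2}\dd s.
  \]
  Hence there is an absolute integer $j_0$ such that
  \begin{equation}\label{eq:Q}
    \|1/Q(yt)-1\|\leq Ce^{-w^2/4},\qquad j_0\leq w\leq W.
  \end{equation}

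  Our target is a perturbation of the hazard rate of a uniform distribution, namely
  \[
    h_*(x)=\frac1{\rho-x}+\frac{g(x)}4\int_0^\infty\cos(J\log(\rho w))e^{(x-\rho)w}\dd w
    =\frac{1+\kappa g(x)\cos\vartheta(x)}{\rho-x}.
  \]
  Here $\vartheta(x)=\arg\Gamma(1+\ii J)-J\log(1-x/\rho)$ and
  $\kappa=\frac14|\Gamma(1+\ii J)|\geq\frac12e^{-\pi J/2}$. The function $\cos\vartheta$ has at least $cJ$ zeros in
  $[-\rho/8,\rho/8]$. At these points,
  \begin{equation}\label{eq:alt}
    h_*'-h_*^2=\pm\kappa Jg(x)(\rho-x)^{-2},
  \end{equation}
  with alternating signs. We will find $w_i$ such that
  \begin{equation}\label{eq:approx}
    |h(x)-h_*(x)|\leq C\rho^{-1}2^{-N},\qquad|x|\leq\rho/4.
  \end{equation}
  By Cauchy's estimate, replacing $h_*$ by $h$ then changes~\eqref{eq:alt} by $O(\rho^{-2}8^{-J})$. As
  $8>e^{\pi/2}$, the signs persist, and we obtain $cJ$ modes.

  To achieve~\eqref{eq:approx}, write
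  \[
    \frac{h_*(x)}{g(x)}=\frac{1/g(x)-1/g(\rho)}{\rho-x}+\int_0^\infty\psi_*(w)e^{wx}\dd w,
  \]
  where $e^{\rho w}\psi_*(w)=1/g(\rho)+\frac14\cos(J\log(\rho w))\in[\frac34,\frac32]$. The first summand has norm $O(1)$.
  For $j=j_0,\dots,W$ we construct representations
  \begin{equation}\label{eq:ind}
    \frac{h_*(x)}{g(x)}=\sum_ik_{w_i}(x)+e^{jx}\Phi_j(x)+\int_j^\infty\psi_j(w)e^{wx}\dd w+\Delta_j(x)
  \end{equation}
  on $|x|\leq\rho/4$. The sum runs over the decks chosen so far, and $\|\Phi_j\|\leq C_1e^{-j^2/8}$ with a constant
  $C_1$ that does not depend on $\varepsilon$. We start with no decks, $\psi_{j_0}=\psi_*$ and $\Delta_{j_0}=0$.

  Given~\eqref{eq:ind}, apply Proposition~\ref{pr:lag} to $\Phi_j$, suitably normalized, shift the resulting
  function by $j$, and add it to $\psi_j$. This defines $\psi_{j+1}$ on $[j,\infty)$ and removes the term
  $e^{jx}\Phi_j$, at the cost of adding at most $5\rho^{-1}2^{-N}e^j\|\Phi_j\|$ to $|\Delta_j|$. We have
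  \[
    |\psi_{j+1}(w)-\psi_*(w)|\leq2\varepsilon e^{-\rho w}\sum_{l\geq0}C_1e^{l-l^2/8}\leq\tfrac12e^{-\rho w}
  \]
  for small $\varepsilon$, and so $0<\psi_{j+1}\leq2$. Now let $w$ move from $j$ to $j+1$. Add a deck with parameter $w$ at the start, and
  again whenever $\int_j^w\psi_{j+1}$ reaches the sum of the $\alpha(w_i)$ over the decks added in this block.
  These two quantities never differ by more than $Ce^{-j^2/2}$. Integration by parts and~\eqref{eq:Q} show that
  \[
    \Phi_{j+1}(x):=e^{-(j+1)x}\Bigl(\int_j^{j+1}\psi_{j+1}(w)e^{wx}\dd w-\sum_{\text{new }i}k_{w_i}(x)\Bigr)
  \]
  has norm at most $Ce^{-j^2/4}$, with $C$ independent of $C_1$ and $\varepsilon$. For large $C_1$ this closes the induction.

  For $j=W$, the last three terms of~\eqref{eq:ind} are bounded by
  $C(e^{W-W^2/8}+\rho^{-1}e^{-3N/4}+\rho^{-1}2^{-N})$, which proves~\eqref{eq:approx}. We have used at most
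  $CW/\min\alpha\leq e^{CJ^4}$ decks. Further decks with sufficiently small rates bring their number to exactly $r$
  and preserve the finitely many strict signs.
\end{proof}

The upper bound has to be proved for the discrete variable, since passing to $T^*$ may erase modes. We need
Walkup's theorem~\cite{Wa76}: if two nonnegative sequences $(b_n)$ and $(c_n)$ are log-concave without internal
zeros, then so is $\sum_k\binom nkb_kc_{n-k}$. By~\eqref{eq:R}, the sequence $(S_n)$ is therefore log-concave, and the hazard rate
\[
  \lambda_n=f_{n+1}/S_n
\]
is nondecreasing. (We put $\lambda_n=1$ if $S_n=0$.)

Let $X_i(n)$ be the number of times that deck $i$ is chosen in the
first $n$ draws. For a set $E$ of decks, put $p_E=\sum_{i\in E}p_i$ and
\[
  P_E(n)=\PP\bigl(T>n,\ X_i(n)=a\text{ for all }i\in E\bigr).
\]
Then $P_\emptyset(n)=S_n$, $f_{n+1}=\sum_ip_iP_i(n)$, and
\begin{equation}\label{eq:rec}
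  \Bigl(1-\frac{|E|a}{n+1}\Bigr)P_E(n+1)=(1-p_E)P_E(n)-\sum_{j\notin E}p_jP_{E\cup\{j\}}(n).
\end{equation}
Indeed, by exchangeability, both sides give the probability that the event in question occurs at time $n+1$ and that
the last card does not come from $E$.

\begin{proposition}\label{pr:easy}
  {\rm(i)} If $(n+1)(p_1+\lambda_n)\leq a$, then $D_n\geq0$.
  {\rm(ii)} If $(n+1)p_1\geq2a$, then $D_n\leq0$.
  {\rm(iii)} We always have $\lambda_n\geq p_1-a/(n+1)$.
\end{proposition}
\begin{proof}
  We may assume $S_n>0$. For $i\neq j$, let $(c_k)$ be the log-concave coefficient sequence of $\prod_{l\neq i,j}e_a(p_lt)$, and
  let $b_k=p_j^k/k!$. Given $T>n$ and $X_i(n)=n-k$, the probability of $X_j(n)=a$ is
  $b_ac_{k-a}/\sum_{l\leq a}b_lc_{k-l}$, which is nondecreasing in $k$. This yields the familiar negative correlation
  $S_nP_{\{i,j\}}(n)\leq P_i(n)P_j(n)$; cf.~\cite{JoPr83}. Hence the right-hand side of~\eqref{eq:rec} for $E=\{i\}$ is at least
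  $(1-p_1-\lambda_n)P_i(n)$. Since $P_i(n)=0$ for $n<a$, assertion (i) follows.

  If $1\notin E$, then requiring the last card to come from deck $1$ gives
  \[
    p_1\bigl(P_E(n)-P_{E\cup\{1\}}(n)\bigr)\leq\frac a{n+1}P_E(n+1).
  \]
  For $E=\emptyset$ this implies (iii). For $E=\{i\}$ we insert it into~\eqref{eq:rec} and obtain
  $(1-\frac{2a}{n+1})P_i(n+1)\leq(1-p_1)P_i(n)$. For $i=1$ the latter inequality is immediate from~\eqref{eq:rec}. This proves (ii).
\end{proof}

If $p_1$ is bounded away from zero, only a bounded number of decks matter, and the triangular shape
of~\eqref{eq:rec} allows for a discrete version of Khovanskii's use of Rolle's theorem~\cite{Kh91}.

\begin{proposition}\label{pr:big}
  For each $\eta>0$ there is a constant $C(\eta)$ such that $T$ has at most $C(\eta)$ modes whenever $p_1\geq\eta$.
\end{proposition}
\begin{proof}
  In this proof, constants may depend on $\eta$. Put $K=2/\eta$. By Proposition~\ref{pr:easy}(ii), only $n\leq Km$ matters,
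  and so we may assume that $m$ is large. If $(n+1)\lambda_n<1$, then $(n+1)p_1<a+1$ by (iii), and (i) shows $D_n\geq0$
  for all but $O(1)$ of these $n$. Also, $D_n=0$ for $n>ra$. It remains to count sign changes in the interval
  \begin{equation}\label{eq:range}
    (n+1)\lambda_n\geq1,\qquad n\leq Km,\qquad n<ra.
  \end{equation}

  \emph{Step 1: Reduction to boundedly many decks.} Let $b_0=\lceil3K\rceil$, and let $s$ be a constant much larger than $b_0$.
  A superscript $\circ$ refers to the model in which the decks $i>s$ are infinite. (If $r\leq s$, we replace $s$ by $r$, and
  the models agree.) We claim that
  \begin{equation}\label{eq:circ}
    0\leq S_n^\circ-S_n\leq e^{-m}S_n^\circ,\qquad n\leq Km+2.
  \end{equation}
  Fix $i>s$, and put $d=\sum_{j>b_0}p_j\geq(s-b_0)p_i$. Let $k!\,c_k$ be the probability that $T^\circ>k$ and $X_i(k)=0$. For
  $k\leq n$, at most $b_0$ decks are down to their last card, so that $(k+1)c_{k+1}\geq c_kd/2$. Given $T^\circ>n$, the
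  probability of $X_i(n)=l$ is proportional to $p_i^lc_{n-l}/l!$. When $l$ increases by one, it is thus multiplied by at most
  $\nu_i/(l+1)$, where $\nu_i=2np_i/d$. Consequently,
  \[
    \PP(X_i(n)\geq m\mid T^\circ>n)\leq\nu_i^m/m!\leq(e\nu_i/m)^m.
  \]
  Since $\sum_{i>s}\nu_i\leq2n$, and $\nu_i\leq e^{-3}m$ for large $s$, summation gives~\eqref{eq:circ}.

  Call $n$ \emph{flat} if $|D_n^\circ|\leq2e^{-m}S_n^\circ$. If $n$ is not flat, then $D_n$ and $D_n^\circ$ have the same sign.
  In the range~\eqref{eq:range} we also obtain
  \begin{equation}\label{eq:fS}
    f^\circ_{n+1}\geq cS_n^\circ/m.
  \end{equation}

  \emph{Step 2: Rolle's theorem.} There are $O(1)$ blocks $ba\leq n<(b+1)a$ to consider, each with $b<r$. Fix one of them.
  The recurrence~\eqref{eq:rec} holds for $P_E^\circ$, with $E$ and $j$ restricted to $\{1,\dots,s\}$, and $P_E^\circ$ vanishes on the block if $|E|>b$.
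  List the $P_E^\circ$ with $|E|\leq b$ as $z_1,\dots,z_k$, by increasing $|E|$. Within the block,
  \[
    z_i(n+1)=\alpha_i(n)z_i(n)+\sum_{j>i}\beta_{ij}(n)z_j(n),\qquad\alpha_i(n)>0,
  \]
  and the coefficients are rational functions of bounded degree without poles.

  Let $z=\sum_ig_iz_i$, where the $g_i$ are rational functions of the same kind. Then the block splits into $O(1)$ intervals on which $z$ is
  positive, negative or zero. This follows by induction on $k$. We may assume $g_1\not\equiv0$ and,
  after splitting, that $g_1$ has a constant nonzero sign. Let $\chi>0$ solve $\chi(n+1)=\alpha_1(n)\chi(n)$. The forward
  difference of $z/(g_1\chi)$ has the sign of
  \[
    z(n+1)/g_1(n+1)-\alpha_1(n)z(n)/g_1(n),
  \]
  which is a combination of $z_2,\dots,z_k$ alone. Hence $z/(g_1\chi)$ is strictly monotone or constant on each of $O(1)$
  intervals, as required.

  We apply this to $D_n^\circ\pm2e^{-m}S_n^\circ$, omitting the last two points of the block. It now suffices to bound the length of
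  a run of flat points that satisfy~\eqref{eq:range}.

  \emph{Step 3: Flat runs are short.} Suppose first that the run starts at a point $n_0<(b+\frac12)a$. Iterating the recurrence, we get
  \[
    d_j(n)D^\circ_{n+j}=\ell_j(n)\cdot(z_1(n),\dots,z_k(n)),
  \]
  as long as $n$ and $n+j+2$ lie in the block. Here $d_j\in\mathcal R$ and $\ell_j\in\mathcal R^k$ depend only on $s,b,j$, where
  $\mathcal R=\mathbb Q[n,a,p_1,\dots,p_s]$, and $d_j$ is a product of factors that are at least one. As $\mathcal R$ is Noetherian, there
  is an $N=N(s,b)$ with $\ell_N\in\sum_{j<N}\mathcal R\ell_j$. This implies
  \begin{equation}\label{eq:noe}
    |D^\circ_{n+N}|\leq m^C\max_{0\leq j<N}|D^\circ_{n+j}|.
  \end{equation}
  If the run has $N$ points, we iterate~\eqref{eq:noe} about $m^{2/3}$ times. In view of~\eqref{eq:fS}, we find that
  $|D_n^\circ|\leq e^{-m/2}f^\circ_{n_0+1}$ on an interval of length $m^{2/3}$ containing $n_0$. On this interval,
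  $f^\circ_{n+1}/f^\circ_{n_0+1}\in[\frac12,2]$.

  On the other hand, $f^\circ_{n+1}$ is the sum of the $s$ terms $p_iP_i^\circ(n)$. By Walkup's theorem, each term is $\binom na$ times a log-concave
  sequence, so the second differences of its logarithm are at most $-a/n^2\leq-c/m$. The part of our interval where a given term is at least
  $f^\circ_{n_0+1}/(2s)$ is a subinterval on which its logarithm varies by at most $\log(4s)$. It thus has length $O(\sqrt m)$. These $s$ parts
  cover the interval, which is impossible for large $m$.

  If $n_0\geq(b+\frac12)a$, we argue backwards. Flatness gives $S^\circ_{n_0+1}\geq S^\circ_{n_0}/3$. For $|E|\leq b$, the event
  $T^\circ>n_0+1$ forces at least $a/2$ draws outside $E$. By exchangeability,
  \[
    \tfrac a2S^\circ_{n_0+1}\leq(n_0+1)(1-p_E)S^\circ_{n_0},
  \]
  and so $1-p_E\geq c$. Hence the triangular recurrence can be solved backwards, with denominators that are bounded away from zero.
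  This gives~\eqref{eq:noe} with $n-N$ and $n-j$ in place of $n+N$ and $n+j$, and the same contradiction.
\end{proof}

For small $p_1$ we compare $T$ with $T^*$. Let $\xi$ be a Poisson variable with parameter $y>0$, conditioned on $\xi\leq a$,
and let $\varphi$ be its characteristic function. We consider
\[
  q=\PP(\xi=a),\qquad u=yq,\qquad w=a-\EE\xi,\qquad v=\operatorname{Var}\xi
\]
as functions of $y$. Direct calculation gives
\begin{equation}\label{eq:id}
  \EE\xi=y-u,\qquad yq'=qw,\qquad yw'=-v,\qquad u'=q(w+1)=1-v/y.
\end{equation}
In particular, $q$ is increasing, $q(w+1)\leq1$, and $v=\EE\xi-uw\leq\min(y,a)$. The function $q$ is Erlang's loss
function, and several of the following facts are classical. We include the short proofs.

\begin{proposition}\label{pr:one}
  {\rm(a)} The function $u$ is convex, and $v\leq w(w+1)$.

  {\rm(b)} We have $qw\leq2e^{-w^2/(4m)}$.

  {\rm(c)} We have $v\geq y/16$ for $y\leq a$, and $v\geq(q^{-2}-1)/12$ for $y\geq a$.

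  {\rm(d)} For $|\theta|\leq\pi$, we have $1-v\theta^2/2\leq|\varphi(\theta)|\leq(1+cv\theta^2)^{-1/2}$.

  {\rm(e)} There is an absolute $\gamma\in(0,1)$ such that $u\leq\gamma\sqrt m$ implies $w\geq a-y\geq4\gamma\sqrt m$.
\end{proposition}
\begin{proof}
  (a) The variable $\zeta=a-\xi$ is log-concave, so $\EE(\zeta-j\mid\zeta\geq j)\leq w$. Hence
  $\EE\binom\zeta2=\sum_{j\geq1}\EE(\zeta-j)_+\leq w^2$, that is, $v\leq w(w+1)$. Now $yu''=q(w(w+1)-v)\geq0$.

  (b) Between $y$ and $ye^{w/(2m)}$, the function $w$ loses at most half of its value. Thus $q$ grows at least by the factor
  $e^{w^2/(4m)}$, and we use $qw\leq1$ at the right endpoint.

  (c) An integer-valued variable with largest atom $\mu$ has variance at least $(\mu^{-2}-1)/12$, as one sees by adding a uniform variable.
  For $y\geq a$ we have $\mu=q$. At $y=a$ we have $q\leq\frac12$ and $u^2=uw\leq a$, whence $v\geq a/16$. By (a)
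  and~\eqref{eq:id}, $v/y$ is nonincreasing.

  (d) The lower bound holds for every distribution. Let $\mu$ be the largest atom of $\xi$. By log-concavity, $\xi$ is at distance at least $j$ from its
  mode with probability at most $2(1-\mu)^j$, and so $v\leq4(\mu^{-2}-1)$. The law of $\xi$ is a mixture of uniform laws on $\ell$ consecutive integers,
  with $\EE(1/\ell)=\mu$. The identity $\ell^2\sin^{-2}(\ell x)=\sum_{j=0}^{\ell-1}\sin^{-2}(x+\pi j/\ell)$ shows that their
  characteristic functions are bounded by $(1+b(\ell^2-1))^{-1/2}$, where $b=\pi^{-2}\sin^2(\theta/2)$. This bound is concave in $1/\ell$, and
  Jensen's inequality applies.

  (e) At $y=a-\frac12\sqrt a$ we have $u\geq y^me^{-y}/a!\geq c\sqrt m$, and $u$ is increasing.
\end{proof}

Until the proof of Theorem~\ref{thm} is complete, we assume $p_1\leq\eta$. The absolute constant $\eta$ is chosen
last and sufficiently small, and $o(\cdot)$ refers to $\eta\to0$, uniformly in $m$, $r$ and the $p_i$. A subscript $i$ means evaluation at $y=p_it$. Put
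\[
  U(t)=\sum_iu_i,\qquad B(t)=\sum_iu_iw_i.
\]
Then $U(t)/t$ is increasing, and
\begin{equation}\label{eq:UB}
  -tR'/R=U,\qquad tU'=U+B,\qquad -t^2R''/R=B-U^2.
\end{equation}
Take the $\xi_i$ independent, with sum $Z$. It has mean $t-U$ and variance $\sigma^2=t-U-B$, and $\PP(Z=k)$ is
proportional to $S_kt^k/k!$. Given $Z=k$, the $\xi_i$ are distributed like the $X_i(k)$ given $T>k$. Therefore,
\begin{equation}\label{eq:lam}
  \lambda_k\,\PP(Z=k)=\sum_ip_iq_i\,\PP(Z-\xi_i+a=k).
\end{equation}

Define $t_0$ by $U(t_0)=\gamma\sqrt m$, and let $\Lambda=t_0/m$. Proposition~\ref{pr:one}(e) gives
$p_1t_0\leq a-4\gamma\sqrt m$, and thus $\Lambda\leq r$. Moreover, $\Lambda\geq\eta^{-1/3}$, for otherwise $q\leq y^a/a!$ would imply
$\gamma\leq\sqrt m\,(2e\eta^{1/3})^a$, which is false for small $\eta$. For $t\geq t_0$ let
\[
  W_t=\min(m,\log(t/m))^{1/2},\qquad\text{and put}\quad W=W_{t_0}\in[1,\min(m,\log r)^{1/2}].
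\]
By Proposition~\ref{pr:one}(b), the decks with $w_i>2W_t\sqrt m$, if there are any, contribute at most $2m$ to $B$. With $C_0=3+2/\gamma$ we get
\begin{equation}\label{eq:slope}
  U+B\leq C_0W_t\sqrt m\,U,\qquad t\geq t_0.
\end{equation}
Let $A\geq4C_0$ be a large absolute constant, and define $t_-<t_0<t_1$ by
\[
  U(t_-)=\tfrac12\gamma\sqrt m,\qquad U(t_1)=AW\sqrt m.
\]
Since $t_1\leq AWt_0/\gamma$, we have $t\leq\Lambda^2m$ and $W_t\leq2W$ for $t_0\leq t\leq et_1$. Finally, substitute
$t=t_1e^{x/\sqrt m}$, let $x_-$ and $x_0$ correspond to $t_-$ and $t_0$, and put
\[
  V(x)=\frac{U(t)}{\sqrt m},\qquad F(x)=-\frac{t^2R''(t)}{mR(t)}=V'(x)-\frac{V(x)}{\sqrt m}-V(x)^2.
\]
By Proposition~\ref{pr:one}(a), $V$ is increasing and convex. We have $u(ye^{\ii\theta})=u(y)e^{\ii m\theta}/\varphi(\theta)$, so part (d)
shows that $V$ is analytic for $|\Im z|\leq1$. Using also part (e) and~\eqref{eq:slope}, we obtain
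\begin{align}
  &|V(z)|\leq2V(\Re z)\quad\text{for }|\Im z|\leq1,\label{eq:strip}\\
  &V'\leq2C_0WV\quad\text{on }[x_0,1],\qquad V(0)=AW,\qquad F(0)\leq-W^2,\label{eq:right}\\
  &V'\geq4\gamma V\quad\text{and}\quad F\geq3\gamma V\quad\text{on }(-\infty,x_0].\label{eq:left}
\end{align}
In particular, $c/W\leq x_0-x_-\leq C$, and hence $ct_0\leq t_-\leq t_0-3\sqrt{t_0}$. We show first that the sequence $(f_n)$ is monotone
on both sides of the window $[t_-,t_1]$.

\begin{proposition}\label{pr:tails}
  If $A$ is large enough and $\eta$ is small enough, then $D_n\geq0$ for $n\leq t_-$, and $D_n\leq0$ for $n\geq t_1$.
\end{proposition}
\begin{proof}
  Let $n\leq t_-$ and $t=t_0$. Then $U\leq\sqrt t$, and Chebyshev's inequality gives $\PP(Z\geq n)\geq\frac12$. Summing~\eqref{eq:lam} yields
  $\EE\lambda_Z=U/t$, so that $\lambda_n\leq2\gamma\sqrt m/t_0$. Hence Proposition~\ref{pr:easy}(i) applies.

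  Now let $n\geq t_1$. The constants below do not depend on $A$. If $\lambda_n\geq\frac12$, then
  $f_{n+2}\leq S_{n+1}\leq f_{n+1}$. Otherwise take $t=(n+1)/(1-\lambda_n)\in[t_1,2n+2]$. Then $Z$ takes the values $n$ and $n+1$ with the
  same probability $\mu$, which is its largest atom by log-concavity. From $\mu\leq\frac12$ and $12\sigma^2\geq\mu^{-2}-1$ we get
  $\mu\geq1/(4\sigma)$. As $\mu(n-\EE Z)^2\leq\sigma^2\leq t$, it follows that $\EE Z=n+O(t^{3/4})$, and so
  \[
    H:=U/t=\sum_ip_iq_i\leq\tfrac35.
  \]
  Put $\tau^2=\min(t,\eta^{-1}H^{-2})$. The decks with $q_j\leq\frac43H$ have total probability at least $\frac14$, and by
  Proposition~\ref{pr:one}(c) they satisfy $v_j\geq c\min(p_jt,H^{-2})\geq cp_j\tau^2$. For each $i$, the other decks can therefore be divided into
  five groups, each of total variance at least $c\tau^2$. One group has variance at least $\frac15\sigma_i^2$, where
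  $\sigma_i^2=\sigma^2-v_i$. Proposition~\ref{pr:one}(d) gives
  \[
    \prod_{j\neq i}|\varphi_j(\theta)|\leq(1+c\sigma_i^2\theta^2)^{-1/2}(1+c\tau^2\theta^2)^{-2}.
  \]
  Furthermore, $|e^{\ii a\theta}-\varphi_i(\theta)|\leq\min(2,w_i|\theta|)$ and $\sigma\leq\sigma_i+w_i+1$. Thus
  \[
    \frac1\mu\,|e^{\ii a\theta}-\varphi_i(\theta)|\prod_{j\neq i}|\varphi_j(\theta)|\leq\frac{C(w_i+1)}{(1+c\tau^2\theta^2)^2}.
  \]
  By~\eqref{eq:lam} and Fourier inversion, for $k=n$ and $k=n+1$,
  \[
    \lambda_k-H=\frac1{2\pi\mu}\sum_ip_iq_i\int_{-\pi}^\pi(e^{\ii a\theta}-\varphi_i(\theta))\prod_{j\neq i}\varphi_j(\theta)\,e^{-\ii k\theta}\dd\theta.
  \]
  With $\beta=\sum_ip_iq_i(w_i+1)=(U+B)/t\leq1$, we conclude that
  \[
    |\lambda_n-H|\leq C\beta/\tau,\qquad\lambda_{n+1}-\lambda_n\leq C\beta/\tau^2.
  \]
  If $\tau^2=\eta^{-1}H^{-2}$, these bounds are $o(H)$ and $o(H^2)$. If $\tau^2=t$, we use~\eqref{eq:slope}, that is,
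  $\beta\leq C_0W_t\sqrt mH$. The first bound is again $o(H)$. The second is at most $CH^2/A$, because $W_t\leq2Wt/t_1$ and
  $U\geq AW\sqrt m\,t/t_1$. In both cases $\lambda_{n+1}-\lambda_n\leq\lambda_n^2\leq\lambda_n\lambda_{n+1}$. Hence
  $D_n=S_n(\lambda_{n+1}(1-\lambda_n)-\lambda_n)\leq0$.
\end{proof}

From now on $A$ is fixed. Inside the window we use analytic depoissonization, in the spirit of~\cite{JaSz98}.
A uniform approximation would not control sign changes, so we also estimate derivatives of high order.

\begin{proposition}\label{pr:depo}
  There is a smooth real function $\widehat F$ on $[x_-,0]$ that has the sign of $D_n$ whenever $t=t_1e^{x/\sqrt m}$ is an
  integer $n$, and that satisfies
  \[
    |(\widehat F-F)^{(k)}(x)|\leq k!\,(CW)^k\Lambda^{-1/3},\qquad0\leq k\leq\log\Lambda.
  \]
\end{proposition}
\begin{proof}
  Define
  \[
    \widehat F(x)=-\sqrt{\frac t{2\pi}}\int_{-\pi}^\pi e^{t(e^{\ii\theta}-1-\ii\theta)}\,\frac{t^2R''(te^{\ii\theta})}{mR(t)}\dd\theta.
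  \]
  The statement about signs is Cauchy's coefficient formula applied to~\eqref{eq:R}. We split the integral at
  $|\theta|=\theta_0:=\Lambda^{-2/5}m^{-1/2}$, and replace $x\in[x_-,0]$ by a complex $z$ with $|z-x|\leq1/(4W)$. Then
  $c\Lambda m\leq|t|\leq\Lambda^2m$ and $|\arg t|\leq\frac14$.

  By~\eqref{eq:strip}, \eqref{eq:right} and Cauchy's estimate, we have $V=O(W)$, $F=O(W^2)$ and $F'=O(W^3)$ within distance $1/(2W)$ of
  $x$. For $|\theta|\leq\theta_0$ and $z'=z+\ii\sqrt m\,\theta$, it follows that
  \[
    -\frac{t^2R''(te^{\ii\theta})}{mR(t)}=e^{-2\ii\theta}F(z')\exp\Bigl(-\int_z^{z'}V\Bigr)=F(z)+O(W^3\sqrt m\,|\theta|).
  \]
  On this range the kernel $\sqrt{t/(2\pi)}\,e^{t(e^{\ii\theta}-1-\ii\theta)}$ is bounded by $\sqrt{|t|}\,e^{-|t|\theta^2/4}$. Since
  $|t|\theta_0^2\geq c\Lambda^{1/5}$, its integral is $1+O(\Lambda^{-1/2})$. The inner part of $\widehat F(z)$ thus equals
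  $F(z)+O(W^3\Lambda^{-1/2})$, and Cauchy's estimate bounds the derivatives of the error as required.

  For fixed $\theta$ with $|\theta|\geq\theta_0$, we use the smaller disc $|z-x|\leq\Lambda^{-2}(1+m\theta^2)^{-1}$. Write
  $t=|t|e^{\ii\omega}$, $\zeta=te^{\ii\theta}$ and $\Pi(t)=e^tR(t)$, and evaluate $U,B,u_i,w_i,\varphi_i$ and $\sigma$ at $|t|$. The modulus of the integrand is
  \[
    |e^{-\ii\theta t}|\cdot\frac{\Pi(|t|)}{|\Pi(t)|}\cdot\frac{|\zeta^2e^\zeta R''(\zeta)|}{m\,\Pi(|t|)}.
  \]
  The first factor is at most $e^{|\theta\omega t|}\leq e$. The second is at most $2$, since
  $\Pi(t)/\Pi(|t|)=\EE e^{\ii\omega Z}$ and $\sigma^2\omega^2\leq1$. For the third factor we use the product rule, together with
  $yQ'(y)=-y^me^{-y}/a!$ and $yQ''(y)=(a-y)Q'(y)$. This bounds it by
  \[
    \frac1m\Bigl(\sum_iu_i|a-p_i\zeta|+U^2\Bigr)\max_{i,j}\prod_{l\neq i,j}|\varphi_l(\theta+\omega)|.
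  \]
  Here $U\leq CW\sqrt m$, $B\leq CW^2m$ and $|\omega|\leq\theta_0/2$. Also $p_i|t|\leq a+u_i\leq Cm$, so that
  $|a-p_i\zeta|\leq w_i+u_i+Cm|\theta|$. Since $v_l\leq m$, Proposition~\ref{pr:one}(d) implies
  $|\varphi_l(\theta+\omega)|\leq(1+cm\theta^2)^{-v_l/(2m)}$, and $\sum_lv_l=|t|-U-B\geq c\Lambda m$. Altogether, the integrand is at most
  \[
    CW^2(1+\sqrt m\,|\theta|)(1+cm\theta^2)^{-c\Lambda}.
  \]
  We apply Cauchy's estimate for each $\theta$, and integrate with $s=\sqrt m\,|\theta|$. The $k$th derivative of the outer part is at most
  \[
    Ck!\,\Lambda^{2k+2}\int_{\Lambda^{-2/5}}^\infty\frac{(1+s^2)^{k+1}}{(1+cs^2)^{c\Lambda}}\dd s
    \leq k!\exp\bigl(C\log^2\Lambda-c\Lambda^{1/5}\bigr),
  \]
  which is small enough.
\end{proof}

It remains to count the zeros of $\widehat F$. A direct application of Jensen's formula would lose a logarithmic factor.
We avoid this loss by means of the Riccati equation that links $F$ and $V$: many zeros make $F$ small, a small $F$ bounds
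$V$, and the bound on $V$ makes $F$ smaller still.

\begin{proposition}\label{pr:zeros}
  The function $\widehat F$ has $O(\sqrt W)$ distinct zeros in $[x_-,0]$.
\end{proposition}
\begin{proof}
  We begin with three observations. First, let $K$ be a large absolute constant, and suppose that $\widehat F$ has
  $N\leq\lceil K\sqrt W\rceil$ given zeros in an interval of length one. Let $P$ be the polynomial of degree less than $N$ that interpolates $F-\widehat F$ at these
  points. By Newton's formula and Proposition~\ref{pr:depo},
  \[
    |P(z)|\leq(CW)^N\Lambda^{-1/3}=o(1)
  \]
  for complex $z$ at bounded distance from the interval, because $W^2\leq\log\Lambda$. Thus $G=F-P$ is analytic, equals $F+o(1)$, and
  vanishes at the $N$ points.

  Second, with $L=5/\gamma$ we have
  \begin{equation}\label{eq:anchor}
    \max_{[x-L,x]}|F|\geq\gamma^2/8,\qquad x\geq x_-.
  \end{equation}
  If the interval contains $x_-$, this follows from~\eqref{eq:left}. If not, then $V\geq\gamma/2$ on it, and $|F|<\gamma^2/8$ would imply
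  $V'\geq V^2/2$. Then $1/V$ would decrease by at least $L/2$, from a value of at most $2/\gamma$, which is absurd.

  Third, let $\Omega$ be the interior of the ellipse with major axis $[-L-2,0]$ and minor axis of length one. If $\Psi$ is bounded and analytic in $\Omega$, with
  distinct zeros $-s_1,\dots,-s_N\in[-1,0)$, then
  \begin{equation}\label{eq:bl}
    |\Psi(-\rho)|\leq\sup_\Omega|\Psi|\cdot\exp\Bigl(-c\sum_j\min\Bigl(\frac\rho{s_j},\frac{s_j}\rho\Bigr)\Bigr),\qquad0<\rho\leq L+1.
  \end{equation}
  To see this, map $\Omega$ conformally onto the unit disc, preserving the real axis and sending $0$ to $1$. This map is bi-Lipschitz.
  If $\zeta$ and $\zeta_j$ are the images of $-\rho$ and $-s_j$, then
  \[
    1-\Bigl(\frac{\zeta-\zeta_j}{1-\zeta\zeta_j}\Bigr)^2=\frac{(1-\zeta^2)(1-\zeta_j^2)}{(1-\zeta\zeta_j)^2}\geq\frac{c\rho s_j}{(\rho+s_j)^2},
  \]
  and we divide by the Blaschke product of the $\zeta_j$.

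  \emph{Zeros to the left of $-1$.} Let $x\leq-1$ be a zero of $\widehat F$. On $\Omega+x+\frac34$ we have $F=O(W^2)$, by~\eqref{eq:strip}.
  Applying~\eqref{eq:bl} to a translate of $G$, at the point provided by~\eqref{eq:anchor}, we see that $[x,x+\frac12]$ contains
  $O(\log(2W))$ zeros. Moreover, $F(x)=o(1)$ and $V(x)\geq\gamma/2$, so that $V'(x)\geq\gamma V(x)/4$. By convexity,
  $V(x+\frac12)\geq(1+\gamma/8)V(x)$. As $V\leq AW$, the zeros in question are covered by $O(\log(2W))$ such intervals. Their number is
  $O(\log^2(2W))=O(\sqrt W)$.

  \emph{Zeros in $[-\frac14W^{-1/2},0]$.} By~\eqref{eq:strip} and~\eqref{eq:right}, we have $|F|\leq e^{C\sqrt W}$ on the disc
  $|z|\leq\frac12W^{-1/2}$, and $|F(0)|\geq1$. For large $K$, Jensen's formula for $G$ rules out $\lceil K\sqrt W\rceil$ zeros.

  \emph{Zeros in $[-1,-\frac14W^{-1/2}]$.} Suppose that there are $\lceil K\sqrt W\rceil$ of them, say $-s_j$, and let $s=\max s_j$. Put
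  \[
    Y=1+\sup_{0<\rho\leq1}\rho^4V(-\rho).
  \]
  In $\Omega$ we have $|\Re z|\geq c|z|^2$, and~\eqref{eq:strip} and Cauchy's estimate give $|F(z)|\leq CY^2|\Re z|^{-8}$. Hence
  $|z^{16}G(z)|\leq CY^2$ in $\Omega$. If $\rho\geq\frac12W^{-1/4}$ or $\rho\geq s$, each term of the sum in~\eqref{eq:bl} is at least
  $W^{-1/2}/(4\rho)$. For such $\rho\leq L+1$ we obtain
  \begin{equation}\label{eq:small}
    |F(-\rho)|\leq CY^2\rho^{-16}e^{-cK/\rho}+o(1)\leq CY^2e^{-cK}+o(1),
  \end{equation}
  with constants independent of $K$.

  We use this to bound $Y$. For $\rho\leq W^{-1/4}$, trivially $\rho^4V(-\rho)\leq A$. For $W^{-1/4}\leq\rho\leq1$, we have
  \[
    V(-\rho)\leq\frac4\rho+\Bigl(2\max_{[-\rho,-\rho/2]}|F|\Bigr)^{1/2}.
  \]
  Indeed, if $V(-\rho)$ exceeds the second summand, then $(1/V)'\leq-\frac12$ on $[-\rho,-\rho/2]$, and so $1/V(-\rho)\geq\rho/4$.
  Now~\eqref{eq:small} yields $Y\leq C+CYe^{-cK}$, whence $Y\leq C$ for large $K$. Returning to~\eqref{eq:small}, we find that
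  $|F|\leq Ce^{-cK}+o(1)$ on $[-s-L,-s]$. For large $K$ and small $\eta$, this contradicts~\eqref{eq:anchor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
  The first inequality is Proposition~\ref{pr:lower}, and the second was noted after~\eqref{eq:R}. Fix $\eta$ so small that
  Propositions~\ref{pr:tails}--\ref{pr:zeros} hold. If $p_1\leq\eta$, they show that $(D_n)$ has $O(\sqrt W)$ sign changes, where
  $W^2\leq\min(m,\log r)$. If $p_1\geq\eta$, then Proposition~\ref{pr:big} gives $O(1)$ modes.
\end{proof}

Since the estimates are uniform in $m$, they carry over to the Gaussian limit.

\begin{proposition}
  Let $r\geq2$. The largest number of modes of the maximum of $r$ independent normal variables with unit variance and arbitrary
  means lies between $c(\log r)^{1/4}$ and $C(\log r)^{1/4}$.
\end{proposition}
\begin{proof}
  By symmetry, we may consider the minimum. As $m\to\infty$, Stirling's formula shows that $Q((a-w\sqrt m)(1+x/\sqrt m))$ tends to the survival function
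  of the normal law with mean $w$ and unit variance. The convergence is locally uniform in real $w$ and complex $x$, and so it extends to derivatives.
  Any finite number of sign changes of the derivative of the limiting density thus persists for large $m$, and Theorem~\ref{thm} gives the upper bound.

  For the lower bound, fix $J$ in the proof of Proposition~\ref{pr:lower}, and let $m\to\infty$. The construction uses at most $e^{CJ^4}$ parameters $w_i$
  from a fixed compact interval. Along a subsequence, their number is constant and they converge. The points in~\eqref{eq:alt} do not depend on $m$, and at
  these points $h'-h^2$ alternates in sign and is bounded away from zero. The limit therefore has $cJ$ modes. Additional variables with
  very large means do not destroy them.
\end{proof}

\end{document}
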